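# Avoidable and unavoidable spectral pollution in Galerkin methods for nonlinear eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discretizing a nonlinear eigenvalue problem can create spurious eigenvalues. We ask whether a better choice of Galerkin spaces can always remove them. For second-order differential systems, we prove that the answer depends on the parity of the space dimension. The systems have continuous principal coefficients and are posed on a torus, or on a bounded Lipschitz domain with a principal part that is isotropic on the boundary. In odd dimensions, one basis serves all such holomorphic problems: there is no pollution, resolvent norms converge, and isolated Fredholm eigenvalues are found with the right multiplicity. In even dimensions, there is a quadratic problem with positive definite mass, damping and stiffness for which every conforming Galerkin method pollutes. Both results come from a general dichotomy. All matrix problems over a separable unital C\*-algebra of operators admit pollution-free Galerkin methods exactly when the algebra is a quasidiagonal set. For convolution problems on a countable group, the condition is amenability.

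## 1. Introduction

A nonlinear eigenvalue problem (NEP) in infinite dimensions is usually replaced by a matrix NEP before it is solved. Colbrook and Townsend [8] showed through examples that this step can create eigenvalues, lose them, change their multiplicity and distort pseudospectra. They proposed algorithms that postpone discretization, and Colbrook and Drysdale [7] extended this approach. The examples in [8] concern particular discretizations, and one of them, the butterfly problem, behaves better under a circulant discretization. This leaves a basic question. Is the trouble due to a poor choice of spaces, or can it belong to the NEP itself?

In this paper, we answer the question for Galerkin methods. Let $\mathcal H$ be a separable infinite-dimensional Hilbert space, let $\Omega\subset\mathbb C$ be open, and let $T:\Omega\to\mathcal B(\mathcal H)$ be holomorphic. The spectrum $\Lambda(T)$ is the set where $T(z)$ is not invertible. A *Galerkin method* is a sequence of finite-rank orthogonal projections $P_n\to I$ strongly, not necessarily nested. It produces the matrix NEPs
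$$T_n(z)=P_nT(z)|_{\operatorname{ran}P_n}.$$
The method is *pollution-free* if every compact subset of $\Omega\setminus\Lambda(T)$ misses $\Lambda(T_n)$ for large $n$. We call it *exact* if it has the following stronger properties.

- **(E1) Correct resolvent norms.** The smallest singular value $\sigma_{\inf}(T_n(z))$ converges to $\|T(z)^{-1}\|^{-1}$ locally uniformly on $\Omega$. The limit is read as zero on $\Lambda(T)$.
- **(E2) Correct discrete eigenvalues.** Suppose that $\lambda$ is isolated in $\Lambda(T)$ and $T(\lambda)$ is Fredholm. In each small disc about $\lambda$, the number of zeros of $\det T_n$ eventually equals the algebraic multiplicity of $\lambda$.
- **(E3) Asymptotically optimal solves.** For $z\notin\Lambda(T)$, the Galerkin solution $u_n$ of $T(z)u=f$ satisfies $\|u-u_n\|\le(1+o(1))\|u-P_nu\|$.

A *damped problem* is $T(z)=z^2M+zC+K$ with $M,C,K$ bounded, self-adjoint and uniformly positive definite. It has *unavoidable pollution* if there is $\eta>0$ such that, for every Galerkin method and all large $n$, some eigenvalue of $T_n$ is at distance at least $\eta$ from $\Lambda(T)$. These eigenvalues are uniformly bounded, so they accumulate outside the spectrum.

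Our main application is to differential NEPs. Let $D$ be the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ or a bounded Lipschitz domain in $\mathbb R^d$, and let $\mathcal H$ be $H^1(D)$ or $H^1_0(D)$. An *admissible system* with $m$ components is given by
$$\langle T(z)u,v\rangle=\int_D\sum_{i,j=1}^d(\partial_iv)^*a_{ij}(x,z)\,\partial_ju\,dx+\langle T_c(z)u,v\rangle,\qquad u,v\in\mathcal H^m. \tag{1.1}$$
Here $z\mapsto a_{ij}(\cdot,z)\in C(\overline D;\mathbb C^{m\times m})$ is holomorphic, and $a_{ij}=\delta_{ij}a_{11}$ on $\partial D$. The last condition is empty on the torus. The family $T_c$ is holomorphic and compact-valued, which covers lower-order terms and eigenvalue-dependent Robin conditions. No symmetry or coercivity is assumed.

**Theorem 1.1.** *Let $D$ and $\mathcal H$ be as above.*

1. *If $d$ is odd, $\mathcal H$ has an orthonormal basis $e_1,e_2,\dots$ such that the spaces $(\operatorname{span}\{e_1,\dots,e_n\})^m$ give an exact method for every $m$ and every admissible system.*
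2. *If $d$ is odd and $D=\mathbb T^d$, the same conclusion holds for a sequence of spaces of trigonometric polynomials whose $n$th member has dimension $O(n^d)$ and contains $e^{i\xi\cdot x}$ for all $|\xi|_\infty\le n$.*
3. *If $d$ is even, then for some $m$ there is an admissible damped problem with unavoidable pollution. Its operators $M,C,K$ are given by second-order differential forms with smooth coefficients.*

Part 3 allows all subspaces of $\mathcal H^m$, including spaces that couple the components and are designed with full knowledge of $T$. It therefore covers every conforming finite element, spectral or wavelet Galerkin method. Part 2 says that on odd-dimensional tori, exactness costs only a constant factor in dimension over the Fourier method.

The mechanism is not specific to differential operators. A set $\mathcal A\subset\mathcal B(\mathcal H)$ is *quasidiagonal* if some Galerkin method satisfies $\|[P_n,S]\|\to0$ for all $S\in\mathcal A$. We write $\mathcal K$ for the compact operators and $M_m(\mathcal A)$ for the $m\times m$ matrices over $\mathcal A$.

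**Theorem 1.2.** *Let $\mathcal A\subset\mathcal B(\mathcal H)$ be the $C^*$-algebra generated by a nonempty countable set $\mathcal U$ of unitaries.*

1. *If $\mathcal A$ is a quasidiagonal set, then one Galerkin method, applied componentwise, is exact for every holomorphic NEP with values in $M_m(\mathcal A+\mathcal K)$ and every $m$.*
2. *Otherwise, some damped problem on some $\mathcal H^N$ has unavoidable pollution, and each entry of its coefficients is a scalar multiple of an element of $\mathcal U\cup\mathcal U^*\cup\{I\}$.*

Every separable C\*-algebra of operators containing $I$ is generated in this way. Table 1 lists the consequences proved below.

**Table 1.** *Galerkin discretization for several classes of NEPs.*

| Class of NEPs | Outcome |
|---|---|
| admissible systems, $d$ odd | one method is exact for the whole class |
| admissible systems, $d$ even | some damped problem has unavoidable pollution |
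| convolution on an amenable group | one method is exact for the whole class |
| convolution on a non-amenable group | some damped problem has unavoidable pollution |
| chains on $\mathbb Z$ with one interface | some damped problem has unavoidable pollution |

Earlier work on pollution falls mainly into two groups. The first locates the points that *some* Galerkin method can pollute [3, 4, 19]. The second gives sufficient conditions for a method to be safe, such as regular approximation and T-compatibility for NEPs [13, 16], or adapted splittings for self-adjoint operators [17].

Closest to Theorem 1.2 is the work of Brown [6], who showed that quasidiagonality gives good finite sections for linear problems (see also [18]). Part 1 is a direct adaptation of this. The new direction is part 2, in which the location of the computed eigenvalues alone forces quasidiagonality. Nonlinearity matters here. A Hermitian pencil $K-zM$ with $M$ uniformly positive always has a pollution-free method, by the Weyl–von Neumann theorem in the $M$-inner product.

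The special behavior of even symbols in odd dimensions is known in index theory, notably from Gilkey [10] and Savin and Sternin [21]. We are not aware of an earlier application to Galerkin discretization.

Section 2 collects two facts about almost commuting projections. In Section 3, we construct the damped problems and prove Theorem 1.2. Section 4 proves Theorem 1.1, and Section 5 treats lattice problems. We discuss the scope of the results in Section 6.

## 2. Galerkin methods and almost commuting projections

We repeatedly use that $\|[P,S]\|\le\|S\|$ for an orthogonal projection $P$. We also use that $\|[P_n,S]\|\to0$ for every Galerkin method and every compact $S$.

### 2.1. A sufficient condition for exactness

**Proposition 2.1.** *If $\|[P_n,T(z)]\|\to0$ for each $z\in\Omega$, then the method is exact for $T$.*

*Proof.* Recall that $\|S^{-1}\|^{-1}=\min\{\sigma_{\inf}(S),\sigma_{\inf}(S^*)\}$. For a unit vector $u\in\operatorname{ran}P_n$,
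$$\|T_n(z)u\|\ge\|T(z)u\|-\|[P_n,T(z)]\|,$$
so $\liminf\sigma_{\inf}(T_n(z))\ge\|T(z)^{-1}\|^{-1}$. A square matrix and its adjoint have the same singular values. Testing both on $P_nu$, for fixed $u$, gives the matching bound on the upper limit. The functions $\sigma_{\inf}(T_n(\cdot))$ are locally equicontinuous, and (E1) follows.

For (E3), observe that $T_n(z)(u_n-P_nu)=P_nT(z)(I-P_n)u$. The right side has norm $o(1)\|u-P_nu\|$, and $T_n(z)^{-1}$ is eventually bounded by (E1).

In (E2), $T(\lambda)$ has index zero. Choose $F_1,F_2:\mathbb C^k\to\mathcal H$ such that $S(z)=T(z)+F_1F_2^*$ is invertible on a closed disc about $\lambda$ that contains no other point of $\Lambda(T)$. By (E1) and (E3) for $S$, the operators $S_n(z)^{-1}P_n$ are eventually uniformly bounded on the disc and converge strongly to $S(z)^{-1}$. Hence
$$\frac{\det T_n(z)}{\det S_n(z)}=\det\big(I_k-F_2^*S_n(z)^{-1}P_nF_1\big)\longrightarrow\det\big(I_k-F_2^*S(z)^{-1}F_1\big)$$
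locally uniformly in the disc. The limit vanishes only at $\lambda$, to order equal to the algebraic multiplicity [12]. Hurwitz's theorem gives (E2). ∎

This proves part 1 of Theorem 1.2.

### 2.2. An index obstruction

The following observation goes back to Halmos [14].

**Lemma 2.2.** *If $S$ or $S^*$ is a non-unitary isometry, then $\|[P_n,S]\|\to1$ for every Galerkin method.*

*Proof.* We may assume that $S$ is the isometry. Take a unit vector $v\in\ker S^*$. Since $P_nS^*P_nv\to0$, the smallest singular value of the square matrix $P_nS|_{\operatorname{ran}P_n}$ tends to zero. Thus there are unit vectors $u_n\in\operatorname{ran}P_n$ with $P_nSu_n\to0$, and then $\|(I-P_n)Su_n\|\to1$. ∎

## 3. A damped problem that detects commutators

We now build a damped problem from given operators $V_1,\dots,V_k$. Any subspace on which it has no spurious eigenvalues will have to almost reduce each $V_l$. The problem is a weakly coupled system of overdamped oscillators, with the $V_l$ placed in the couplings.

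### 3.1. Setup

Throughout this section, $\varepsilon>0$ is sufficiently small in terms of $k$, and constants in $O(\cdot)$ depend only on $k$. Let $V_1,\dots,V_k\in\mathcal B(\mathcal H)$ satisfy
$$\|V_l^*V_l-I\|\le\varepsilon,\qquad\|V_lV_l^*-I\|\le\varepsilon. \tag{3.1}$$
Put $N=k+2$, and let $E_1,\dots,E_N$ be the coordinate projections of $\mathcal H^N$. Let $W$ be the self-adjoint operator matrix with zero diagonal, with $W_{2,l+2}=V_l$, and with every other entry above the diagonal equal to $I$. Define
$$a_j=-4j,\qquad X=\sum_{j=1}^Na_jE_j,\qquad M=I+\varepsilon W,\qquad Y=X+M^{-1},$$
and
$$T(z)=(z-X)M(z-Y). \tag{3.2}$$
Since $Y-X=M^{-1}$, we also have
$$T(z)=(z-X)M(z-X)-(z-X)=(z-Y)M(z-Y)+(z-Y). \tag{3.3}$$
Thus $C=-XM-MX-I$ and $K=XMX+X$. At $\varepsilon=0$ we have $C\ge7I$ and $K\ge12I$, so $T$ is a damped problem for small $\varepsilon$.

### 3.2. Locating the spectrum

The coupling has size $\varepsilon$, but the spectrum lies in much shorter intervals.

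**Lemma 3.1.** *There are real numbers $b_j=a_j+1+O(\varepsilon^2)$ such that $\operatorname{spec}(Y)$ lies within $O(\varepsilon^3)$ of $\{b_1,\dots,b_N\}$. Moreover, $\Lambda(T)\subset\{a_1,\dots,a_N\}\cup\operatorname{spec}(Y)$.*

*Proof.* The second claim follows from (3.2). Let $\mu\in\operatorname{spec}(Y)$. Since $Y=X+I+O(\varepsilon)$ is self-adjoint, $\mu=a_j+1+O(\varepsilon)$ for some $j$. Put $g_i=1-(\mu-a_i)^{-1}$. The identity
$$\mu-Y=M^{-1}\big[M-(\mu-X)^{-1}\big](\mu-X)$$
shows that $\operatorname{diag}(g_i)+\varepsilon W$ is not invertible.

For $i\ne j$, we have $g_i=\gamma_{ij}+O(\varepsilon)$, where $\gamma_{ij}=1-(1+4(i-j))^{-1}\ge4/5$. The block complementary to $j$ is therefore invertible. By (3.1), the Schur complement is
$$g_jI-\varepsilon^2\sum_{i\ne j}\gamma_{ij}^{-1}W_{ij}^*W_{ij}+O(\varepsilon^3)=(g_j-\varepsilon^2\beta_j)I+O(\varepsilon^3),\qquad\beta_j=\sum_{i\ne j}\gamma_{ij}^{-1}.$$
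It is not invertible, so $g_j=\varepsilon^2\beta_j+O(\varepsilon^3)$. Since $\mu-a_j=(1-g_j)^{-1}$, we can take $b_j=a_j+1+\varepsilon^2\beta_j$. ∎

### 3.3. From eigenvalues to commutators

**Theorem 3.2.** *Let $P$ be a nonzero finite-rank orthogonal projection on $\mathcal H^N$, and let $T_P$ be the compression of (3.2) to its range. If every eigenvalue of $T_P$ is within $\varepsilon^3$ of $\Lambda(T)$, then*
$$\|[P,E_1]\|+\max_l\|[P,I_N\otimes V_l]\|=O(\sqrt\varepsilon).$$

*Proof.* By Lemma 3.1, we can choose $\eta=O(\varepsilon^3)$ so that every point of $\operatorname{spec}(Y)$ is at distance less than $\eta$ from some $b_j$, and every eigenvalue of $T_P$ is at distance less than $\eta$ from some $a_j$ or $b_j$.

We treat the two forms in (3.3) together. Let $(Z,c_j,s)$ stand for $(X,a_j,-1)$ or $(Y,b_j,1)$. Let $F_j$ be the spectral projection of $Z$ for $[c_j-\eta,c_j+\eta]$, and put $Z_0=\sum_jc_jF_j$. Then $\|Z-Z_0\|\le\eta$.

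*Step 1: localization.* Let $\|u\|=1$, $|z-c_j|\le\eta$ and $w=(c_j-Z_0)u$. Distinct $c_i$ differ by at least $3$, so $|\langle w,u\rangle|\le\|w\|^2/3$. Since $M\ge\frac56I$, (3.3) gives
$$\operatorname{Re}\langle T(z)u,u\rangle=\langle Mw,w\rangle+s\langle w,u\rangle+O(\eta)\ge\tfrac12\|w\|^2-O(\eta).$$
Consequently,
$$\operatorname{Re}\langle T(z)u,u\rangle\le0\quad\Longrightarrow\quad\|(Z-c_j)u\|+\|u-F_ju\|=O(\sqrt\eta). \tag{3.4}$$

*Step 2: the eigenvalues of $T_P$ are real and of definite type.* Let $T_P(\lambda)u=0$ with $\|u\|=1$ and $|\lambda-c_j|<\eta$. The quadratic $q(z)=\langle T(z)u,u\rangle$ has real coefficients and vanishes at $\lambda$. By (3.4), for real $x$ with $|x-c_j|\le\eta$,
$$q'(x)=2\operatorname{Re}\langle M(x-Z)u,u\rangle+s=s+O(\sqrt\eta).$$
A non-real root would force $q'(\operatorname{Re}\lambda)=0$. Hence $\lambda$ is real, and $sT_P'(\lambda)$ is positive definite on $\ker T_P(\lambda)$.

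*Step 3: counting.* We use the usual sign-characteristic count [11]. Let $p=\operatorname{rank}P$, and let $\nu(x)$ be the number of negative eigenvalues of the Hermitian matrix $T_P(x)$. By Step 2, the eigenvalue branches of this matrix that vanish at $x=\lambda$ have nonzero derivatives of sign $s$. Thus $\det T_P$ vanishes at $\lambda$ to order $\dim\ker T_P(\lambda)$, and $\nu$ jumps there by $-s\dim\ker T_P(\lambda)$.

The determinant has degree $2p$, and $\nu(x)=0$ for large $|x|$. Therefore exactly $p$ eigenvalues lie near the $a_j$, and exactly $p$ lie near the $b_j$. If $p_j$ of them lie in $(c_j-\eta,c_j+\eta)$, then
$$\sum_jp_j=p,\qquad\nu(c_j-s\eta)\ge p_j.$$
Choose a subspace $U_j\subset\operatorname{ran}P$ of dimension $p_j$ on which $T(c_j-s\eta)$ is negative definite. The conclusion of (3.4) holds for all unit vectors in $U_j$.

*Step 4: commutators.* The projections $F_j$ are mutually orthogonal. So (3.4) implies
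$$\Big\|\sum_ju_j\Big\|^2\ge\frac12\sum_j\|u_j\|^2,\qquad u_j\in U_j.$$
The sum of the $U_j$ is therefore direct, and by dimension it equals $\operatorname{ran}P$. For $u=\sum_ju_j$,
$$\|(I-P)Zu\|\le\sum_j\|(Z-c_j)u_j\|=O(\sqrt\eta)\|u\|.$$
As $Z$ is self-adjoint, both $[P,X]$ and $[P,Y]$ have norm $O(\varepsilon^{3/2})$. Now
$$\varepsilon[P,W]=[P,M]=-M[P,Y-X]M,$$
so $\|[P,W]\|=O(\sqrt\varepsilon)$.

Each $E_j$ is a fixed polynomial in $X$. The operators $E_1WE_j$, for $j\ge2$, are scalar matrix units and generate all the others. The only nonzero entry of $E_2WE_{l+2}$ is $V_l$. Hence $I_N\otimes V_l$ is a fixed polynomial in $X$ and $W$, and the result follows. ∎

The hypothesis concerns only the positions of the eigenvalues of $T_P$. No stability bound or product structure is assumed for the subspace.

### 3.4. Proof of Theorem 1.2, part 2

Suppose that no problem (3.2) built from elements of $\mathcal U$ has unavoidable pollution. Fix $V_1,\dots,V_k\in\mathcal U$ and a small $\varepsilon$. After passing to a subsequence, there is a Galerkin method $P_n$ on $\mathcal H^N$ that satisfies the hypothesis of Theorem 3.2 for every $n$.

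Regard $B_n=E_1P_nE_1$ as an operator on $\mathcal H$. It has finite rank and converges strongly to $I$. Moreover,
$$\|B_n-B_n^2\|\le\|[P_n,E_1]\|^2=O(\varepsilon),\qquad\|[B_n,V_l]\|=O(\sqrt\varepsilon).$$
Let $Q_n$ be the spectral projection of $B_n$ for $[1/2,1]$. Then $\|Q_n-B_n\|=O(\varepsilon)$ and $I-Q_n\le2(I-B_n)$. Thus $Q_n\to I$ strongly and $\|[Q_n,V_l]\|=O(\sqrt\varepsilon)$.

The finite set and $\varepsilon$ were arbitrary. A diagonal choice gives a Galerkin method that asymptotically commutes with $\mathcal U$, and hence with $\mathcal A$. So $\mathcal A$ is quasidiagonal. ∎

## 4. Second-order systems and the parity of the dimension

After a dilation, we regard a bounded domain $D$ as a subset of $\mathbb T^d$ with closure inside $(-\pi,\pi)^d$. We equip $\mathcal H$ with the norm
$$\|u\|^2=\|\nabla u\|_{L^2}^2+\kappa^2\|u\|_{L^2}^2,\qquad\kappa>0.$$
The spectrum of a family of forms, and its Galerkin eigenvalues on a given subspace, do not depend on $\kappa$. In Section 4.2 we take $\kappa$ large. In Sections 4.3 and 4.4 it is arbitrary and fixed.

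### 4.1. Symbols

Put $\nabla_0u=\kappa u$ and $\nabla_ju=-i\partial_ju$ for $1\le j\le d$. For $f\in C(\overline D)$, define operators on $\mathcal H$ by
$$\langle B_{ij}(f)u,v\rangle=\int_Df\,\nabla_ju\,\overline{\nabla_iv}\,dx,\qquad A(f)=\sum_{i=0}^dB_{ii}(f).$$
They have norm at most $\|f\|_\infty$, and $A(1)=I$. Let $\mathcal A_D$ be the C\*-algebra generated by $\mathcal K$, all $A(f)$, and all $B_{ij}(g)$ with $g=0$ on $\partial D$. Every admissible system takes values in $M_m(\mathcal A_D)$.

Write $S\approx S'$ if $S-S'$ is compact for each $\kappa$ and has norm $O(1/\kappa)$ as $\kappa\to\infty$. For smooth $f$, we also write $f$ for multiplication on $\mathcal H$. The commutator $[\nabla_j,f]:\mathcal H\to L^2$ is compact with norm $O(1/\kappa)$. Using this and taking adjoints gives
$$f\approx A(f),\qquad f^*\approx\bar f,\qquad fB_{ij}(g)\approx B_{ij}(fg)\approx B_{ij}(g)f. \tag{4.1}$$

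Let $\mathbb P=\mathbb{RP}^{d-1}$, with points represented by unit vectors $\pm\omega$, and set $\omega_0=0$. Let $\Sigma_D$ be $\overline D\times\mathbb P$ with each fiber over $\partial D$ collapsed to a point.

**Lemma 4.1.**

1. *There is an isomorphism $\mathcal A_D/\mathcal K\cong C(\Sigma_D)$, called the symbol map, that sends $A(f)$ to $f(x)$ and $B_{ij}(g)$ to $g(x)\omega_i\omega_j$.*
2. *For each $\sigma\in C_0(D\times\mathbb P)$ there is an operator $S_\sigma$ on $H^1_0(D)$ such that $S_\sigma\oplus0$ has symbol $\sigma$, both in $\mathcal A_D$ and in $\mathcal A_{\mathbb T^d}$.*
3. *For real $\alpha\in C_c^\infty(D)$, the operator $V_\alpha=I+(B_{ij}(e^{i\alpha}-1))_{i,j=0}^d$ on $\mathcal H^{d+1}$ satisfies $V_\alpha^*V_\alpha\approx I\approx V_\alpha V_\alpha^*$.*

*Proof.* First let $D=\mathbb T^d$, and identify $\mathcal H$ with $L^2$ through $(\kappa^2-\Delta)^{1/2}$. Then $B_{ij}(g)=R_igR_j$, where $R_j$ is the Fourier multiplier $\xi_j/(\kappa^2+|\xi|^2)^{1/2}$ and $\xi_0=\kappa$. The gradient of this multiplier is $O(1/(\kappa+|\xi|))$. Expanding a smooth $g$ in a Fourier series shows that $[R_j,g]\approx0$.

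The multiplications, the $R_j$ and $\mathcal K$ generate the algebra $\Psi$ of order-zero pseudodifferential operators, for which $\Psi/\mathcal K\cong C(\mathbb T^d\times S^{d-1})$ [1, 15]. Part 1 follows from the Stone–Weierstrass theorem, and part 2 is then immediate. Since $\sum_jR_j^2=I$, the matrix $\Pi=(R_iR_j)$ is an orthogonal projection. We have $V_\alpha\approx I+(e^{i\alpha}-1)\Pi$ and $[\Pi,e^{i\alpha}]\approx0$, which proves part 3.

Now let $D$ be a bounded domain. The space $H^1_0(D)$ is a closed subspace of both $\mathcal H$ and $H^1(\mathbb T^d)$. In either space, let $Q$ be the orthogonal projection onto it. Given $g\in C_c^\infty(D)$, choose a real $\chi\in C_c^\infty(D)$ equal to $1$ on $\operatorname{supp}g$. Then $Q\chi=\chi$, and so $\chi Q\approx\chi$ by (4.1). Hence
$$B_{ij}(g)\approx\chi B_{ij}(g)\chi\approx QB_{ij}(g)Q.$$
The compression on the right is the same operator on $H^1_0(D)$ in both settings, because it comes from the same form. This transfers part 3 from the torus. It also identifies the algebra $\mathcal J$ generated by these operators in $\mathcal A_D/\mathcal K$ with $C_0(D\times\mathbb P)$, in the manner stated in part 2.

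By (4.1), $\mathcal A_D/\mathcal K$ is commutative, $f\mapsto A(f)$ is a unital \*-homomorphism into it, and $\mathcal J$ is an ideal on which $A(f)$ acts as $f(x)$. The characters that do not vanish on $\mathcal J$ are exactly the evaluations at points of $D\times\mathbb P$. A character that vanishes on $\mathcal J$ is evaluation of $f$ at a point of $\partial D$. Since $D\times\mathbb P$ is dense in $\Sigma_D$, the symbol map is isometric. It is onto by the Stone–Weierstrass theorem. ∎

### 4.2. Even dimensions: every method pollutes

**Lemma 4.2.** *If $d$ is even, then for some $m\ge d+1$ there is a unitary symbol $\sigma\in M_m(C(\Sigma_D))$ whose lifts have nonzero Fredholm index for every $\kappa$.*

*Proof.* Let $g(\omega)$ be the symbol of the half Dirac operator on $\mathbb T^d$. It is linear in $\omega$ and unitary for $|\omega|=1$. Pulling back the Bott bundle from $S^d$ gives a smooth projection-valued function $p(x)$ with $\int_{\mathbb T^d}\operatorname{ch}(p)\ne0$. We can arrange that $p$ equals a constant $p_0$ outside a closed ball in $D$. Put
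$$\sigma_p=p\otimes g+(I-p)\otimes I.$$
On the torus, the index of $\sigma_p$ is that of the Dirac operator twisted by $p$. By the Atiyah–Singer theorem [1], it equals $\pm\int\operatorname{ch}(p)$. In the same way, $\sigma_{p_0}$ has index zero.

Therefore $\sigma=\sigma_p^2\sigma_{p_0}^{-2}$ has nonzero index on the torus. It is even in $\omega$, because $\sigma_p^2=p\otimes g^2+(I-p)\otimes I$, and it equals $I$ outside the ball. By part 2 of Lemma 4.1, it has the same index on $D$. Adding an identity block ensures $m\ge d+1$. ∎

*Proof of Theorem 1.1, part 3.* On $\mathcal H^m$, consider the following operators:

- the constant unitary matrices;
- $A(e^{i\alpha})I_m$ for smooth real $\alpha$;
- $V_\alpha\oplus I$ for real $\alpha\in C_c^\infty(D)$.

Each such operator $V$ satisfies $V^*V\approx I\approx VV^*$, and its symbol does not depend on $\kappa$. These symbols generate $M_m(C(\Sigma_D))$. Indeed, they generate all constant matrices, and their entries separate the points of $\Sigma_D$.

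We make three choices in order. First, choose $V_1,\dots,V_k$ from this family, and a polynomial $q$ in them and their adjoints, such that the symbol of $q(V)$ is within $1/4$ of $\sigma$.

Second, choose $\varepsilon$ so small that the conclusion of Theorem 3.2 implies
$$\|[P,I_N\otimes q(V)]\|\le1/4. \tag{4.2}$$
This choice depends only on $k$ and $q$, since (3.1) gives $\|V_l\|\le2$.

Third, choose $\kappa$ so large that (3.1) holds.

Let $T$ be the damped problem (3.2) on $\mathcal H^{mN}$. The entries of its coefficients are linear combinations of operators $A(f)$ and $B_{ij}(g)$, with $f$ smooth and $g\in C_c^\infty(D)$. So $T$ is an admissible system with smooth coefficients.

Suppose that for some Galerkin method and infinitely many $n$, all eigenvalues of $T_n$ are within $\varepsilon^3$ of $\Lambda(T)$. Then (4.2) holds for these $P_n$. By polar decomposition and a finite-rank correction, $I_N\otimes\sigma$ has a lift $S$ such that $S$ or $S^*$ is an isometry. This lift is not unitary, by Lemma 4.2.

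The operator $S-I_N\otimes q(V)$ has essential norm at most $1/4$. Hence $\limsup\|[P_n,S]\|\le1/2$ along the subsequence, which contradicts Lemma 2.2. Thus $T$ has unavoidable pollution with $\eta=\varepsilon^3$. ∎

### 4.3. Odd dimensions: one basis for all problems

We use the following facts from Brown–Douglas–Fillmore theory [5, 15]. Let $\Sigma$ be a compact metric space, and let $\tau$ be a unital injective \*-homomorphism from $C(\Sigma)$ to $\mathcal B(\mathcal H)/\mathcal K$.

- The map $\tau$ has a class $[\tau]$ in the K-homology group $K_1(\Sigma)$. The class vanishes exactly when $\tau$ lifts to a unital \*-homomorphism into $\mathcal B(\mathcal H)$. In that case, there is one orthonormal basis in which every lift of every $\tau(f)$ is diagonal plus compact.
- Pushing $[\tau]$ forward along a surjection corresponds to restricting $\tau$ to the pulled-back functions.
- For closed $\Sigma'\subset\Sigma$, the sequence $K_1(\Sigma')\to K_1(\Sigma)\to K_1(\Sigma\setminus\Sigma')$ is exact. The second map restricts $\tau$ to $C_0(\Sigma\setminus\Sigma')$, and the resulting class is unchanged by adding a zero summand.

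The topological input is short. When $d$ is odd, the reduced integral homology of $\mathbb P=\mathbb{RP}^{d-1}$ is concentrated in odd degrees. The Atiyah–Hirzebruch spectral sequence then gives
$$\widetilde K_0(\mathbb P)=0,\qquad\widetilde{ku}_{d-1}(\mathbb P)=0, \tag{4.3}$$
where $ku$ denotes connective K-homology.

*Proof of Theorem 1.1, part 1.* Let $\tau_D$ be the inverse of the symbol map. It suffices to prove $[\tau_D]=0$. The coordinate projections of the resulting basis then asymptotically commute with $\mathcal A_D$, and Proposition 2.1 applies.

*Step 1: the torus.* The algebra $\Psi$ defines a class in $K_1(\mathbb T^d\times S^{d-1})$. Since $d-1$ is even, the Künneth formula writes it as
$$a\times[\mathrm{pt}]+b\times\beta,\qquad a,b\in K_1(\mathbb T^d),\quad\beta\in\widetilde K_0(S^{d-1}).$$
Its pushforward to $\mathbb T^d$ is $a$. This is the class of the multiplication operators on $L^2$, so $a=0$. Let $\pi:S^{d-1}\to\mathbb P$ be the quotient map. By (4.3),
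$$[\tau_{\mathbb T^d}]=b\times\pi_*\beta=0.$$

*Step 2: reduction for a bounded domain.* Fix $y_0\in\mathbb P$, and embed $\overline D$ in $\Sigma_D$ by $x\mapsto(x,y_0)$. The complement $D\times(\mathbb P\setminus\{y_0\})$ is also open in $\Sigma_{\mathbb T^d}$. By part 2 of Lemma 4.1, the classes $[\tau_D]$ and $[\tau_{\mathbb T^d}]$ have the same restriction to this set. That restriction is zero by Step 1.

By exactness, $[\tau_D]$ comes from $K_1(\overline D)$. The projection $\Sigma_D\to\overline D$ is a left inverse of the embedding. It therefore remains to show that $f\mapsto A(f)$ has zero class in $K_1(\overline D)$.

*Step 3: multiplication operators.* Let $L=\kappa^2-\Delta$ be the operator on $L^2(D)$ with form domain $\mathcal H$. Then $L^{1/2}:\mathcal H\to L^2$ is unitary. For smooth $f$, set
$$c(u,v)=\langle fu,v\rangle_{\mathcal H}-\langle u,\bar fv\rangle_{\mathcal H}=\int_D\big(u\nabla f\cdot\nabla\bar v-\bar v\nabla f\cdot\nabla u\big)\,dx.$$
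Integrate the first term by parts and apply the trace inequality $\|v\|_{L^2(\partial D)}^2\lesssim\|v\|_{L^2}\|v\|_{\mathcal H}$. This gives
$$|c(u,v)|\lesssim\|u\|_{\mathcal H}\|v\|_{L^2}^{1/2}\|v\|_{\mathcal H}^{1/2}.$$

With $G_t=(L+t)^{-1}$, we have $([f,G_t]u,w)_{L^2}=c(G_tu,G_tw)$. The norm of $G_t$ is $O((1+t)^{-1})$ on $L^2$ and on $\mathcal H$, and it is $O((1+t)^{-1/2})$ from $L^2$ to $\mathcal H$. Hence
$$\|[f,G_t]\|_{\mathcal H\to L^2}\lesssim(1+t)^{-7/4}.$$
The integral formula for the square root now gives
$$L^{1/2}f-fL^{1/2}=\frac1\pi\int_0^\infty t^{1/2}[f,G_t]\,dt.$$
This is a norm-convergent integral of compact operators from $\mathcal H$ to $L^2$. By (4.1) and density, $f\mapsto A(f)$ is unitarily equivalent, modulo compact operators, to multiplication on $L^2(D)$. Its class is therefore zero. ∎

In particular, in odd dimensions all scalar admissible forms are diagonal up to compact errors in a single basis.

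### 4.4. Spaces of optimal order on the torus

The basis just obtained comes with no approximation rate. On the torus we can construct the spaces directly from one homotopy of finite matrices. The idea of carrying out a homotopy slowly along a lattice comes from Berg [2] and Voiculescu [24].

Let $\mathcal F_r$ be the space of unital \*-homomorphisms $C(\mathbb P)\to\mathbb C^{r\times r}$. Include $\mathcal F_r$ in $\mathcal F_{r+1}$ by adding evaluation at $y_0$. A theorem of Segal [22] (see also [9]) identifies $\pi_j(\bigcup_r\mathcal F_r)$ with $\widetilde{ku}_j(\mathbb P)$. By (4.3), the map $S^{d-1}\to\mathbb P=\mathcal F_1$ is null-homotopic in some $\mathcal F_r$, where $r$ depends only on $d$. For $d=1$, the map is already constant.

*Proof of Theorem 1.1, part 2.* Identify $\mathcal H$ with $\ell^2(\mathbb Z^d)$, so that $\delta_\xi$ is the normalized Fourier mode. Write $[x]\in\mathbb P$ for the line through $x$, and set $[0]=y_0$. The algebra $\mathcal A_{\mathbb T^d}$ is generated by $\mathcal K$ and the operators
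$$U_j\delta_\xi=\delta_{\xi+\mathbf e_j},\qquad S_h\delta_\xi=h([\xi])\delta_\xi\quad(h\in C(\mathbb P)).$$

*The ingredients.* The null-homotopy gives a map $x\mapsto\varphi_x\in\mathcal F_r$ on $[-4,4]^d$, continuous away from $0$, such that
$$\varphi_x(h)=\begin{cases}\operatorname{diag}\big(h([x]),h(y_0),\dots,h(y_0)\big),&|x|_\infty\le2,\\ h(y_0)I_r,&|x|_\infty\ge3.\end{cases}$$
Choose a continuous $\theta:\mathbb R^d\to[0,1]$ that equals $1$ for $|x|_\infty\le1$ and $0$ for $|x|_\infty\ge2$. On $[-4,4]^d$, put
$$\Theta(x)=\operatorname{diag}\big((1-\theta(x)^2)^{1/2},1,\dots,1\big).$$
Extend $\varphi$ and $\Theta$ with period $8$ in each variable. Then $\Theta(x)$ commutes with $\varphi_x(h)$, and their product is continuous everywhere. Also choose a real $w\in C_c(\mathbb R^d)$ with $\sum_{k\in\mathbb Z^d}w(x+8k)^2=1$.

Given $\rho>0$, choose finitely many real functions $\chi_l\in C(\mathbb P)$ with $\sum_l\chi_l^2=1$, each supported within distance $\rho$ of a point $y_l$. Given $n$, let $\mathcal Q\subset\mathbb Z^d$ be a cube containing the supports of $\theta(\cdot/n)$ and $w(\cdot/n)$ and their lattice neighbors. For each $l$ and $1\le s\le r$, choose $t_{ls}\in\mathbb Z^d$ far out in the direction $y_l$. We require that $\mathcal Q$ and all the $\mathcal Q+t_{ls}$ be pairwise disjoint, and that every point of $\mathcal Q+t_{ls}$ have direction within $\rho$ of $y_l$.

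*The spaces.* Define $J:\ell^2((\mathbb Z/8n\mathbb Z)^d)\otimes\mathbb C^r\to\ell^2(\mathbb Z^d)$ as follows. For a residue class $\zeta$ and $v\in\mathbb C^r$, set
$$J(\delta_\zeta\otimes v)=\sum_{\xi\in\zeta}\Big[\theta(\xi/n)\,v_1\,\delta_\xi+w(\xi/n)\sum_{l,s}\big(\varphi_{\xi/n}(\chi_l)\Theta(\xi/n)v\big)_s\,\delta_{\xi+t_{ls}}\Big]. \tag{4.4}$$
Different classes give disjointly supported vectors. The squared norm of (4.4) is $\theta^2|v_1|^2+|\Theta v|^2=|v|^2$, where the functions are evaluated at the representative of $\zeta/n$ in $[-4,4)^d$. So $J$ is an isometry. Its range has dimension $r(8n)^d$. Taking $v=(1,0,\dots,0)$ shows that the range contains $\delta_\xi$ for $|\xi|_\infty\le n$.

*The commutators.* On the domain of $J$, let $\widehat U_j$ be the cyclic shift, and let $\widehat S_h$ act by $\varphi_{\xi/n}(h)$ on the class of $\xi$. In the next two estimates, the errors for different classes again have disjoint supports. It is thus enough to consider one class at a time.

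The coefficients in (4.4) are uniformly continuous functions of $\xi/n$. For fixed $\rho$, the number of nonzero coefficients per class is bounded. Hence
$$\|U_jJ-J\widehat U_j\|\to0\qquad(n\to\infty).$$
The same holds for $U_j^*$ and $\widehat U_j^*$, because both shifts are unitary.

In $S_hJ-J\widehat S_h$, the terms containing $\theta$ cancel. For the other terms, let $\operatorname{osc}_\rho h$ be the modulus of continuity of $h$ at scale $\rho$. The number $h([\xi+t_{ls}])$ is within $\operatorname{osc}_\rho h$ of $h(y_l)$. So is the operator $\varphi_{\xi/n}(h)$ on the range of $\varphi_{\xi/n}(\chi_l)$. Summing squares gives
$$\|S_hJ-J\widehat S_h\|\le2\operatorname{osc}_\rho h.$$

Let $\rho=\rho_n\to0$ slowly enough that the shift errors still tend to zero, and put $P_n=JJ^*$. Then $\|(I-P_n)SP_n\|\to0$ for $S=U_j,U_j^*,S_h$. This family is closed under adjoints, so $P_n$ asymptotically commutes with $\mathcal A_{\mathbb T^d}$. Proposition 2.1 completes the proof. ∎

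By (E3), solutions in $H^{1+s}$ are computed with error $O(n^{-s})$ in $H^1$, using $O(n^d)$ unknowns. This holds at every resolvent point of every admissible system, whether or not the system is strongly elliptic.

## 5. Two families of lattice NEPs

### 5.1. Convolution on a group

The butterfly problem of [8] is built from shifts on $\ell^2(\mathbb Z)$. Replace $\mathbb Z$ by a countably infinite group $\Gamma$, and let $C_r^*(\Gamma)$ be the C\*-algebra generated by the left translations on $\ell^2(\Gamma)$.

**Corollary 5.1.** *If $\Gamma$ is amenable, one Galerkin method is exact for every holomorphic NEP with values in $M_m(C_r^*(\Gamma))$ and every $m$. If $\Gamma$ is not amenable, some damped problem with finitely supported matrix-valued convolution kernels has unavoidable pollution.*

*Proof.* For amenable $\Gamma$, Tikuisis, White and Winter [23, Cor. C] proved that $C_r^*(\Gamma)$ is quasidiagonal as an abstract C\*-algebra. Since $\Gamma$ is infinite, this algebra contains no nonzero compact operator. It is therefore a quasidiagonal set, by Voiculescu's theorem [24]. Conversely, Rosenberg [20] proved that the translations form a quasidiagonal set only if $\Gamma$ is amenable. Now apply Theorem 1.2. ∎

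For example, taking $\Gamma$ to be the free group on two generators gives unavoidable pollution for a translation-invariant damped network on the four-regular tree.

### 5.2. A chain with one interface

A single interface is enough to destroy the positive result for $\mathbb Z$.

**Corollary 5.2.** *For some $N$, there is a block tridiagonal damped problem on $\ell^2(\mathbb Z;\mathbb C^N)$, with constant coefficients on each half-line, that has unavoidable pollution.*

*Proof.* Let $U$ be the bilateral shift and $Q$ the projection onto the sites $n\ge0$. The algebra generated by the unitaries $U$ and $2Q-I$ contains the non-unitary isometry $UQ+I-Q$. By Lemma 2.2, it is not quasidiagonal. Apply Theorem 1.2 with $\mathcal U=\{U,2Q-I\}$. ∎

## 6. Conclusion

Galerkin pollution can belong to the NEP itself. This already happens for damped second-order systems in the plane and for one-dimensional chains with an interface. Such problems give a rigorous reason to use methods like those in [7, 8]. For admissible systems in one and three dimensions, in contrast, a single choice of spaces avoids pollution for all problems at once.

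The results have limits. The negative theorems concern equal trial and test spaces that do not depend on $z$. They make no claim about Petrov–Galerkin or nonconforming schemes, and the counterexamples may have many components. The positive theorems do not assert that matrix eigenvalues fill out the essential spectrum, although (E1) detects it. The good spaces are not local, and we have controlled their dimension only on the torus. It would be useful to know whether finite element spaces with the same properties exist in three dimensions, and what happens when the principal part is anisotropic on the boundary.
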